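# Increasing Stability in a Bayesian Inverse Boundary Value Problem—A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kow and Wang proved a frequency-explicit posterior contraction theorem for the recovery of a potential in the Helmholtz equation from the impedance-to-Neumann map observed in Gaussian white noise. We give a short proof in their setting: a smooth, strictly star-shaped domain in dimension $d\ge3$, a sufficiently regular potential supported away from the boundary, and a rescaled Gaussian prior. A change of measure replaces tests, low-rank approximations and entropy bounds. The stability estimate is obtained from a single Fourier frequency. The outcome is one mean square bound, valid for all wave numbers $\kappa\ge1$, which implies both the contraction of the posterior and the consistency of its mean.

*2020 Mathematics Subject Classification.* 35R30, 35R25, 62G05.

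*Key words and phrases.* inverse problem, impedance-to-Neumann map, increasing stability, posterior contraction, change of measure.

## 1. Introduction

Let $D\subset\mathbb R^d$, $d\ge3$, be a bounded Lipschitz domain with outer unit normal $\nu$, and fix a ball $B_R\supset\overline D$ centered at the origin. For a real potential $q\in L^\infty(D)$ and a wave number $\kappa\ge1$, consider

$$
(\Delta+\kappa^2+q)u=0\ \text{ in }D,\qquad \partial_\nu u-\mathbf i\kappa u=g\ \text{ on }\partial D. \tag{1.1}
$$

This problem has a unique solution $u\in H^1(D)$ for each $g\in L^2(\partial D)$ (Lemma B.1). The inverse problem is to recover $q$ from the *impedance-to-Neumann map*

$$
\mathcal M_q\colon L^2(\partial D)\to L^2(\partial D),\qquad \mathcal M_q[g]=\partial_\nu u|_{\partial D}.
$$

Our purpose is to reprove the main result of Kow and Wang [17, Theorems 1.3 and 1.7], which concerns noisy observations of $\mathcal M_q$. No result of [17] is used in the proof. We usually omit $\kappa$ from the notation, and $\|\cdot\|_\infty$ denotes the supremum norm.

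### 1.1. Deterministic inverse problem

The proof in [17] rests on a deterministic stability estimate. Ours does not need that estimate, but gives the following form of it as a by-product.

**Theorem 1.1.** *Let $m\ge0$ and $s>m+d/2$ be integers, and let $D$ be of class $C^{m,1}$. Let $q_1,q_2$ be real, with $\|q_i\|_{H^{2s}(D)}\le M$ and $\operatorname{supp}(q_1-q_2)\Subset D$. If $\mathcal E:=\|\mathcal M_{q_1}-\mathcal M_{q_2}\|_{H^m(\partial D)\to L^2(\partial D)}\in(0,1)$, then for all $\kappa\ge1$,*

$$
\|\chi_D(q_1-q_2)\|_{H^{-s}(\mathbb R^d)}\le C\kappa^{m+3}\mathcal E+C\Big(\kappa+\log\frac1{\mathcal E}\Big)^{-2s},
$$

*where $C=C(D,m,s,M)$.*

This implies [17, Theorem 1.1], where the last exponent is $-(s-d/2)$.

For Dirichlet-to-Neumann data, uniqueness is due to Sylvester and Uhlmann [22] and logarithmic stability to Alessandrini [2]. Mandache [19] showed that a logarithmic modulus cannot be avoided. Estimates that improve with $\kappa$ were proved in [12–15]. The closest to ours is that of Isakov, Nagayasu, Uhlmann and Wang [15]. We use their choice of phases and their idea of absorbing the error term, together with Hähner's periodic construction of complex geometrical optics (CGO) solutions [10]. They absorb the error in $H^{-s}$. We do so in the supremum norm of the Fourier transform, where it suffices to examine one frequency.

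### 1.2. Statistical model

Except in Appendix A and Lemma B.1, we assume from now on that $\partial D$ is smooth and

$$
x\cdot\nu\ge c_0>0\quad\text{on }\partial D. \tag{1.2}
$$

Let $\{\phi_j\}$ be a real orthonormal basis of $L^2(\partial D)$ with $(1-\Delta_{\partial D})\phi_j=\mu_j^2\phi_j$ and $\mu_j\ge1$. We use the norms $\|g\|_{H^s(\partial D)}^2=\sum_j\mu_j^{2s}|\int_{\partial D}g\phi_j|^2$. By Weyl's law,

$$
\sum_j\mu_j^{-s}<\infty\quad\text{for }s>d-1. \tag{1.3}
$$

Fix a real number $p\ge d+1$. We observe the array

$$
Y=G(q)+\varepsilon W,\qquad G(q)_{j\ell}=\mu_j^{-p}\int_{\partial D}(\mathcal M_q-\mathcal M_0)[\phi_j]\,\phi_\ell\,\mathrm dS, \tag{1.4}
$$

where the variables $\Re W_{j\ell}$, $\Im W_{j\ell}$ are independent standard normals. This is the continuous model [17, (1.12)], adapted there from Abraham and Nickl [1], written in coordinates. Indeed, the coordinates of the observation in the Hilbert–Schmidt space $\mathbb H_p$ of [17] are $\Re Y_{j\ell}$ and $-\Im Y_{j\ell}$. We write $\mathbb P^q_\varepsilon$ for the law of $Y$ and $\mathbb E^q_\varepsilon$ for the corresponding expectation.

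### 1.3. Statistical inverse problem

Fix domains $D_0\Subset D_1\Subset D$ and a cutoff $\zeta\in C_c^\infty(D_1;[0,1])$ equal to $1$ on $D_0$. Let $\mathcal V_{D_i}$ be the space of real continuous functions on $\overline D$ that vanish outside $\overline{D_i}$, with the supremum norm. We extend such functions by zero to $\mathbb R^d$.

**Assumption 1.2.** *The integers $\alpha,\beta$ satisfy $\alpha>\beta\ge3d/2$. The base prior $\Pi'$ is a centered Gaussian Borel probability measure on $C^0(\overline D;\mathbb R)$ with $\Pi'(H^\beta(D))=1$. Its reproducing kernel Hilbert space $\mathcal H$ embeds continuously in $H^\alpha(D)$.*

For $0<\varepsilon<1$, put

$$
n=\varepsilon^{-2d/(\alpha+d)},\qquad \eta=\varepsilon\sqrt n=\varepsilon^{\alpha/(\alpha+d)}.
$$

As in [1, 17], the prior $\Pi_\varepsilon$ is the law of $\zeta\theta/\sqrt n$ with $\theta\sim\Pi'$. Rescalings of this kind were used in [20]. Lemma B.2 shows that $G\colon\mathcal V_{D_1}\to\ell^2$ is continuous. Hence the laws $\mathbb P_\varepsilon^q$ are mutually equivalent, and Bayes' formula defines the posterior $\Pi_\varepsilon(\,\cdot\,|Y)$. For $M>0$, define

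$$
\mathcal Q=\{q\in\mathcal V_{D_0}\cap\mathcal H:\|q\|_{\mathcal H}\le M\},\qquad
\xi_\kappa(\varepsilon)=\kappa^{d/2+1}\varepsilon^{\frac{\alpha}{2(\alpha+d)(p-d+1)}}+\Big(\kappa+\log\frac1\varepsilon\Big)^{-d/2}.
$$

**Theorem 1.3.** *Let $D\subset\mathbb R^d$, $d\ge3$, be a bounded smooth domain satisfying (1.2). Let $p\ge d+1$, and let Assumption 1.2 hold. There are $C,\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, $\kappa\ge1$ and $q_0\in\mathcal Q$,*

$$
\mathbb E_\varepsilon^{q_0}\int\|q-q_0\|_\infty^2\,\Pi_\varepsilon(\mathrm dq|Y)\le C\min\Big\{1,\ \kappa^{p+d+2}\eta+\Big(\kappa+\log\frac1\varepsilon\Big)^{-\beta}\Big\}. \tag{1.5}
$$

*Consequently, for every $K>0$, as $\varepsilon\to0$,*

$$
\sup_{\kappa\ge1,\ q_0\in\mathcal Q}\mathbb E_\varepsilon^{q_0}\,\Pi_\varepsilon\big(\|q-q_0\|_\infty>K\xi_\kappa(\varepsilon)\,\big|\,Y\big)\to0, \tag{1.6}
$$

$$
\sup_{\kappa\ge1,\ q_0\in\mathcal Q}\mathbb P_\varepsilon^{q_0}\big(\|\mathbb E^{\Pi_\varepsilon}(q|Y)-q_0\|_\infty>K\xi_\kappa(\varepsilon)\big)\to0. \tag{1.7}
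$$

Theorem 1.7 of [17] assumes $p>2d-2$ and $\beta\ge7d/2$, takes $K$ large, and takes $\kappa$ large in (1.7). Since $2d-2\ge d+1$, it is contained in Theorem 1.3. The next statement contains [17, Theorem 1.3].

**Corollary 1.4.** *Let $D$ and $p$ be as in Theorem 1.3, and let $\alpha\ge5d/2$ be an integer. There are measurable estimators $q_{\varepsilon,\kappa}(Y)$ such that, for all $M,K>0$,*

$$
\mathbb P_\varepsilon^{q_0}\big(\|q_{\varepsilon,\kappa}-q_0\|_\infty>K\xi_\kappa(\varepsilon)\big)\to0\quad\text{as }\varepsilon\to0,
$$

*uniformly over $\kappa\ge1$ and over $q_0\in\mathcal V_{D_0}$ with $\|q_0\|_{H^\alpha(D)}\le M$.*

The proof in [17], which is the only earlier one we know, follows the testing method of [1, 8]. It approximates $\mathcal M_q$ by operators of low rank, constructs tests, bounds the prior mass through metric entropy, and treats the posterior mean by a further argument.

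We instead compare two joint laws of $(q,Y)$. Under the first, $q$ is drawn from the prior and $Y$ from $\mathbb P^q_\varepsilon$, so $q$ and $Y-G(q)$ are explicit Gaussian variables. Under the second, $Y$ is drawn from $\mathbb P_\varepsilon^{q_0}$ and $q$ from the posterior. The Cauchy–Schwarz inequality transfers exponential moments from the first law to the second. This controls $G(q)-G(q_0)$ only in a weak norm. That is enough, because the CGO solutions are smooth near $\partial D$.

The principle of transferring Bayesian statements to the frequentist law is due to Barron [3] and is developed in Kleijn's theory of remote contiguity [16]. Our Lemma 4.1 is an exponential-moment version of it. Norms in which white noise is finite were used to study posteriors by Castillo and Nickl [5]. A different method without tests, which covers linear inverse problems, can be found in [7].

### 1.4. Organization of the paper

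Section 2 proves stability in the weak norm, Section 3 bounds the prior mass, and Section 4 proves Theorem 1.3 and Corollary 1.4. Appendix A deduces Theorem 1.1. Appendix B contains the facts about the forward problem that we use.

Constants $c,C>0$ may change from line to line. They may depend on the fixed data $D,D_1,\zeta,\Pi',p,\alpha,\beta,M$, but never on $\varepsilon$, $\kappa$ or the potentials.

## 2. Stability estimate in terms of a weak norm

Write $\widehat f(\omega)=\int f(x)e^{-\mathbf i\omega\cdot x}\,\mathrm dx$. If $b\ge0$ is an integer and $f$ is supported in $B_R$, then integration by parts and the Cauchy–Schwarz inequality give

$$
|\widehat f(\omega)|\le C\|f\|_{H^b}(1+|\omega|)^{-b}. \tag{2.1}
$$

**Lemma 2.1.** *Let $\beta>d$ be an integer. There are $C_0,C>0$, depending only on $d,\beta,R$, with the following property. Let $q_1,q_2$ be supported in $B_R$ with $\|q_i\|_{H^\beta}\le N$, where $N\ge1$, and put $f=q_1-q_2$. For all $\kappa\ge1$ and $\tau\ge C_0N$ there are solutions of $(\Delta+\kappa^2+q_i)u_i=0$ in $B_R$ such that $|u_i|\le2e^{R\tau}$ and*

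$$
\|\widehat f\|_\infty\le2\Big|\int fu_1u_2\,\mathrm dx\Big|+CN(\kappa+\tau)^{-\beta}. \tag{2.2}
$$

*Proof.* Choose $\omega$ at which $|\widehat f|$ is maximal. If $|\omega|>\kappa+\tau$, then (2.2) holds with $u_1=u_2=0$, by (2.1). Otherwise, choose an orthonormal frame $e_1,\dots,e_d$ with $e_1,e_2\perp\omega$, and put

$$
z_{1,2}=-\frac\omega2\pm\Big(\sqrt{\kappa^2+\tau^2-|\omega|^2/4}\;e_2+\mathbf i\tau e_1\Big).
$$

Then $z_i\cdot z_i=\kappa^2$ and $z_1+z_2=-\omega$.

In this frame, let $\Gamma=\frac\pi R\mathbb Z^d$ and $\Gamma'=\Gamma+\frac\pi{2R}e_1$. The exponentials with frequencies in either set form an orthogonal basis of $L^2((-R,R)^d)$. In both bases, the coefficients of $q_i$ are the values of $\gamma=(2R)^{-d}\widehat{q_i}$. By (2.1), both coefficient sequences have $\ell^1$ norm at most $CN$.

For $c\in\ell^1(\Gamma')$, the function

$$
u_i=e^{\mathbf iz_i\cdot x}\Big(1+\sum_{k\in\Gamma'}c_ke^{\mathbf ik\cdot x}\Big)
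$$

is therefore a distributional solution in $B_R$ provided that

$$
(|k|^2+2z_i\cdot k)\,c_k=\gamma(k)+\sum_{l\in\Gamma'}\gamma(k-l)c_l,\qquad k\in\Gamma'.
$$

The factor on the left has imaginary part of modulus $2\tau|k\cdot e_1|\ge\pi\tau/R$. If $C_0$ is large, a Neumann series in $\ell^1(\Gamma')$ thus gives a solution with $\sum|c_k|\le1/5$. In particular, $|u_i|\le2e^{R\tau}$.

Multiplying the two series, we get $u_1u_2=e^{-\mathbf i\omega\cdot x}(1+\sum_kb_ke^{\mathbf ik\cdot x})$ with $\sum|b_k|\le(6/5)^2-1<1/2$. Hence

$$
\Big|\int fu_1u_2\,\mathrm dx\Big|=\Big|\widehat f(\omega)+\sum_kb_k\widehat f(\omega-k)\Big|\ge\frac12\|\widehat f\|_\infty. \qquad\square
$$

We measure arrays in the weak norm

$$
\|y\|_*^2=\sum_{j,\ell}(\mu_j\mu_\ell)^{-d}|y_{j\ell}|^2 .
$$

By (1.3), the noise in (1.4) satisfies $\mathbb E\|W\|_*^2<\infty$.

**Proposition 2.2.** *Let $q_1,q_2\in\mathcal V_{D_1}\cap H^\beta(D)$, where $\beta\ge3d/2$ is an integer, and put $N=1+\|q_1\|_{H^\beta}+\|q_2\|_{H^\beta}$. For all $\kappa\ge1$ and $a\ge0$,*

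$$
\|q_1-q_2\|_\infty^2\le Ce^{CN}\Big(\kappa^{p+d+2}e^{2Ra}\|G(q_1)-G(q_2)\|_*+(\kappa+a)^{-\beta}\Big). \tag{2.3}
$$

*Proof.* Let $f,u_1,u_2$ be as in Lemma 2.1, with $\tau=C_0N+a$, and put $g_i=(\partial_\nu u_i-\mathbf i\kappa u_i)|_{\partial D}$. Fix a tubular neighborhood $U\Subset B_R\setminus\overline{D_1}$ of $\partial D$.

In $B_R\setminus\overline{D_1}$ we have $\Delta^ku_i=(-\kappa^2)^ku_i$ for every integer $k\ge0$. Interior elliptic estimates give $\|u_i\|_{H^s(U)}\le C_s\kappa^se^{R\tau}$ for even integers $s\ge0$, and interpolation extends this to all $s\ge0$. By the trace theorem,

$$
\|g_i\|_{H^s(\partial D)}\le C_s\kappa^{s+3/2}e^{R\tau},\qquad s>0.
$$

Now apply the integral identity (B.2), expand $g_1$ and $g_2$ in the basis $\{\phi_j\}$, and use the Cauchy–Schwarz inequality:

$$
\begin{aligned}
\Big|\int fu_1u_2\,\mathrm dx\Big|
&\le\kappa^{-1}\|G(q_1)-G(q_2)\|_*\,\|g_1\|_{H^{p+d/2}(\partial D)}\|g_2\|_{H^{d/2}(\partial D)}\\
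&\le C\kappa^{p+d+2}e^{2R\tau}\|G(q_1)-G(q_2)\|_* .
\end{aligned}
$$

Together with (2.2), this bounds $\|\widehat f\|_\infty$.

Finally, split the Fourier inversion integral at radius $r>0$. Since $\beta\ge3d/2$, we get $\|f\|_\infty\le C(r^d\|\widehat f\|_\infty+r^{-d}\|f\|_{H^\beta})$. Optimizing in $r$ gives $\|f\|_\infty^2\le CN\|\widehat f\|_\infty$, and (2.3) follows. $\square$

The parameter $a$ will be chosen by means of the following inequality. For fixed $A,\beta>0$, and all $\kappa\ge1$ and $0<\delta<1$,

$$
\inf_{a\ge0}\big\{\kappa^Ae^{2Ra}\delta+(\kappa+a)^{-\beta}\big\}\le C\kappa^A\delta+C\Big(\kappa+\log\frac1\delta\Big)^{-\beta}. \tag{2.4}
$$

To see this, take $a=0$ if $\kappa\ge\log(1/\delta)$. Otherwise take $a=\log(1/\delta)/(4R)$, and both terms on the left are at most $C(\log(1/\delta))^{-\beta}$.

## 3. Properties of the prior

We use three classical facts about centered Gaussian measures.

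* *Cameron–Martin inequality* [9, Corollary 2.6.18]. If $S$ is a symmetric Borel set and $h\in\mathcal H$, then $\Pi'(h+S)\ge e^{-\|h\|_{\mathcal H}^2/2}\,\Pi'(S)$.
* *Šidák's inequality* [21]. For a countable family of real, centered, jointly Gaussian variables, $\Pr(|X_k|\le t_k\text{ for all }k)\ge\prod_k\Pr(|X_k|\le t_k)$.
* *Fernique's theorem* [4, Theorem 2.8.5]. If a measurable seminorm of a centered Gaussian vector $X$ is almost surely finite, then $\mathbb Ee^{c\|X\|^2}<\infty$ for some $c>0$.

Applying Šidák's inequality to series coefficients, as we do next, is a standard way to bound small ball probabilities; see [18].

**Lemma 3.1.** *Under Assumption 1.2, there is $C_1>0$ such that, for all $0<\varepsilon<1$ and $q_0\in\mathcal Q$,*

$$
\Pi_\varepsilon(\|q-q_0\|_\infty\le C_1\eta)\ge e^{-C_1n}.
$$

*Proof.* Put $L=n^{1/d}$ and $s=(\alpha-d)/2$, so that $\eta\sqrt n=L^{-s}$. Since $\zeta q_0=q_0$, the Cameron–Martin inequality with $h=\sqrt n\,q_0$ reduces the claim to

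$$
\Pi'(\|\zeta\theta\|_\infty\le CL^{-s})\ge e^{-CL^d}. \tag{3.1}
$$

Let $X_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of $\zeta\theta$ on $(-R,R)^d$. The standard deviation of a continuous real linear functional of $\theta$ equals its norm on $\mathcal H$. By (2.1), the standard deviations of $\Re X_k$ and $\Im X_k$ are thus at most $\sigma_k=C(1+|k|)^{-\alpha}$. Consider the event

$$
|\Re X_k|,\ |\Im X_k|\le\sigma_k\Big(\frac{1+|k|}L\Big)^s\quad\text{for all }k.
$$

On this event, $\|\zeta\theta\|_\infty\le\sum|X_k|\le CL^{-s}$, because $\alpha-s>d$.

Let $\rho(r)=-\log\Pr(|\mathcal N|\le r^s)$, where $\mathcal N$ is standard normal. This function is decreasing, is $O(\log(1/r))$ near $0$, and decays faster than any power at infinity. By Šidák's inequality and comparison of the sum with an integral, minus the logarithm of the probability of the event is at most

$$
2\sum_k\rho\Big(\frac{1+|k|}L\Big)\le CL^d\int_{\mathbb R^d}\rho(|x|)\,\mathrm dx\le CL^d.
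$$

This proves (3.1). $\square$

## 4. Posterior contraction

Fix $\kappa\ge1$ and $q_0\in\mathcal Q$. Define two joint laws of $(q,Y)$, a Bayesian one and a frequentist one:

$$
\mathbb B(\mathrm dq,\mathrm dY)=\Pi_\varepsilon(\mathrm dq)\,\mathbb P_\varepsilon^q(\mathrm dY),\qquad
\mathbb F(\mathrm dq,\mathrm dY)=\mathbb P_\varepsilon^{q_0}(\mathrm dY)\,\Pi_\varepsilon(\mathrm dq|Y).
$$

The left-hand side of (1.5) is $\mathbb E_{\mathbb F}\|q-q_0\|_\infty^2$.

**Lemma 4.1.** *Under the hypotheses of Theorem 1.3, there are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$
\mathbb E_{\mathbb F}\exp\big(c\|q\|_{H^\beta}^2+c\,\eta^{-2}\|Y-G(q)\|_*^2\big)\le C.
$$

*Proof.* Put $\mathsf p_q=\mathrm d\mathbb P^q_\varepsilon/\mathrm d\mathbb P_\varepsilon^{q_0}$ and $Z(Y)=\int\mathsf p_q(Y)\,\Pi_\varepsilon(\mathrm dq)$. Bayes' formula says precisely that

$$
\mathrm d\mathbb F=Z^{-1}\,\mathrm d\mathbb B.
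$$

Under $\mathbb P_\varepsilon^{q_0}$, the variable $\log\mathsf p_q$ is normal with mean $-v_q/2$ and variance $v_q=\varepsilon^{-2}\|G(q)-G(q_0)\|_{\ell^2}^2$. Hence $\mathbb E_\varepsilon^{q_0}\mathsf p_q^{-1}=e^{v_q}$.

Let $S=\{q\in\mathcal V_{D_1}:\|q-q_0\|_\infty\le C_1\eta\}$. For small $\varepsilon$, Lemma B.2 gives $v_q\le Cn$ on $S$. Restrict the integral defining $Z$ to $S$, and apply Jensen's inequality to $t\mapsto1/t$. With Lemma 3.1, this yields

$$
\mathbb E_{\mathbb B}Z^{-2}=\mathbb E_\varepsilon^{q_0}Z^{-1}\le\Pi_\varepsilon(S)^{-2}\int_Se^{v_q}\,\Pi_\varepsilon(\mathrm dq)\le e^{Cn}.
$$

Now set

$$
X=c\big(n\|q\|_{H^\beta}^2+\varepsilon^{-2}\|Y-G(q)\|_*^2\big).
$$

Under $\mathbb B$, this variable has the law of $c(\|\zeta\theta\|_{H^\beta}^2+\|W\|_*^2)$, with $\theta$ and $W$ independent. That law does not depend on $\varepsilon$, $\kappa$ or $q_0$. By Fernique's theorem, $\mathbb E_{\mathbb B}e^{2X}\le C$ if $c$ is small. Since $n\ge1$, the inequalities of Jensen and Cauchy–Schwarz give

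$$
\mathbb E_{\mathbb F}e^{X/n}\le\big(\mathbb E_{\mathbb B}[e^XZ^{-1}]\big)^{1/n}\le\big(\mathbb E_{\mathbb B}e^{2X}\cdot\mathbb E_{\mathbb B}Z^{-2}\big)^{1/(2n)}\le C.
$$

As $\varepsilon^2n=\eta^2$, this is the assertion. $\square$

*Proof of Theorem 1.3.* Under $\mathbb F$, the array $Y-G(q_0)$ has the law of $\varepsilon W$, and $\varepsilon\le\eta$. Lemma 4.1 and the triangle inequality therefore give

$$
\mathbb E_{\mathbb F}\|G(q)-G(q_0)\|_*^2\le C\eta^2,\qquad
\mathbb E_{\mathbb F}e^{t\|q\|_{H^\beta}}\le C_t\quad\text{for every }t>0.
$$

The second bound and Sobolev embedding show that $\mathbb E_{\mathbb F}\|q-q_0\|_\infty^2\le C$. In particular, the posterior mean exists almost surely as a Bochner integral.

Integrate (2.3) for the pair $(q,q_0)$ and use the Cauchy–Schwarz inequality. For every $a\ge0$, we obtain

$$
\mathbb E_{\mathbb F}\|q-q_0\|_\infty^2\le C\big(\kappa^{p+d+2}e^{2Ra}\eta+(\kappa+a)^{-\beta}\big).
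$$

Since $\log(1/\eta)\ge\frac12\log(1/\varepsilon)$, inequality (2.4) with $\delta=\eta$ completes the proof of (1.5).

It remains to compare (1.5) with

$$
\xi_\kappa(\varepsilon)^2\ge\kappa^{d+2}\eta^{1/(p-d+1)}+\Big(\kappa+\log\frac1\varepsilon\Big)^{-d}.
$$

Put $t=(d+2)/(p+d+2)\in(0,1)$. The inequality $t>1/(p-d+1)$ is equivalent to $(d+1)p>d(d+2)$, which holds because $p\ge d+1$. Using $\min\{1,x+y\}\le x^t+y$ in (1.5), we find

$$
\frac{\mathbb E_{\mathbb F}\|q-q_0\|_\infty^2}{\xi_\kappa(\varepsilon)^2}\le C\eta^{\,t-\frac1{p-d+1}}+C\Big(\log\frac1\varepsilon\Big)^{d-\beta}.
$$

The right-hand side tends to zero and does not depend on $\kappa$ or $q_0$. Markov's inequality now gives (1.6). It also gives (1.7), because

$$
\|\mathbb E^{\Pi_\varepsilon}(q|Y)-q_0\|_\infty^2\le\int\|q-q_0\|_\infty^2\,\Pi_\varepsilon(\mathrm dq|Y). \qquad\square
$$

*Proof of Corollary 1.4.* Take the real trigonometric system on $(-R,R)^d$, normalized in the periodic space $H^\alpha$. Form the series in this system with independent standard normal coefficients, and let $\Pi'$ be the law of its restriction to $D$. The series converges almost surely in $H^{\alpha-d}$, since $\sum_k(1+|k|)^{-2d}<\infty$. Moreover, $\mathcal H=H^\alpha(D)$ with an equivalent norm. Thus Assumption 1.2 holds with $\beta=\alpha-d$, and (1.7) applies to $q_{\varepsilon,\kappa}=\mathbb E^{\Pi_\varepsilon}(q|Y)$. $\square$

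## A. The deterministic stability estimate

This appendix is not needed for Theorem 1.3.

*Proof of Theorem 1.1.* Put $f=\chi_D(q_1-q_2)$. Extend $q_2$ to a function supported in $B_R$ with $H^{2s}$ norm at most $CM$, and extend $q_1$ as $q_2+f$. Apply Lemma 2.1 with $\beta=2s$, $N=C(1+M)$ and $\tau=C_0N+a$.

The extended potentials are bounded in $C^m$. Interior elliptic estimates for $\Delta u_i=-(\kappa^2+q_i)u_i$, iterated on nested balls containing $\overline D$, therefore give $\|u_i\|_{H^k(D)}\le C\kappa^ke^{R\tau}$ for $0\le k\le m+2$. Here the case $k=1$ follows by interpolation. The impedance traces $g_i$ then satisfy

$$
\|g_1\|_{H^m(\partial D)}\le C\kappa^{m+2}e^{R\tau},\qquad \|g_2\|_{L^2(\partial D)}\le C\kappa^2e^{R\tau}.
$$

Since $s>d/2$, we obtain from (2.2) and (B.2) that

$$
\|f\|_{H^{-s}(\mathbb R^d)}\le C\|\widehat f\|_\infty\le C\big(\kappa^{m+3}e^{2Ra}\mathcal E+(\kappa+a)^{-2s}\big)
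$$

for every $a\ge0$. Now use (2.4). $\square$

## B. The impedance boundary value problem

The arguments in this appendix are standard. We include them to cover all real potentials and all $\kappa\ge1$.

**Lemma B.1.** *Let $D$ be a bounded Lipschitz domain, let $q\in L^\infty(D)$ be real, and let $\kappa\ge1$. For each $g\in L^2(\partial D)$, problem (1.1) has a unique solution $u=P_{q,\kappa}g\in H^1(D)$, and*

$$
\|\partial_\nu u\|_{L^2(\partial D)}^2+\kappa^2\|u\|_{L^2(\partial D)}^2=\|g\|_{L^2(\partial D)}^2. \tag{B.1}
$$

*The operator $P_{q,\kappa}$ is norm-continuous in $(q,\kappa)$. If $u_i=P_{q_i,\kappa}g_i$ for $i=1,2$, then*

$$
\int_{\partial D}(\mathcal M_{q_1}-\mathcal M_{q_2})[g_1]\,g_2\,\mathrm dS=\mathbf i\kappa\int_D(q_1-q_2)u_1u_2\,\mathrm dx. \tag{B.2}
$$

*Proof.* Testing the equation against $\overline u$ gives $\Im\int_{\partial D}\overline u\,\partial_\nu u\,\mathrm dS=0$, and hence (B.1).

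If $g=0$, then $u$ has zero Cauchy data, so its extension by zero solves the equation in $\mathbb R^d$. A solution of a Schrödinger equation with bounded potential that vanishes on a nonempty open subset of $\mathbb R^d$ vanishes identically [11, Theorem 17.2.6]. Thus $u=0$.

The sesquilinear form of (1.1) is a compact perturbation of the $H^1$ inner product and depends continuously on $(q,\kappa)$. The Fredholm alternative gives existence, and the continuity of operator inversion gives the continuity of $P_{q,\kappa}$.

Green's formula and the relations $\mathbf i\kappa u_i=\mathcal M_{q_i}[g_i]-g_i$ on $\partial D$ yield

$$
\mathbf i\kappa\int_D(q_1-q_2)u_1u_2\,\mathrm dx=\int_{\partial D}\big(g_2\,\mathcal M_{q_1}[g_1]-g_1\,\mathcal M_{q_2}[g_2]\big)\,\mathrm dS.
$$

The case $q_1=q_2$ shows that each $\mathcal M_q$ is symmetric for the bilinear pairing, and (B.2) follows. $\square$

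**Lemma B.2.** *Under the hypotheses of Theorem 1.3, the map $G\colon\mathcal V_{D_1}\to\ell^2$ is continuous. Moreover, there are $\delta_0,C>0$ such that*

$$
\|G(q)-G(q_0)\|_{\ell^2}\le C\|q-q_0\|_\infty
$$

*whenever $\kappa\ge1$, $q_0\in\mathcal Q$, $q\in\mathcal V_{D_1}$ and $\|q-q_0\|_\infty\le\delta_0$.*

*Proof.* Regard $P_{q,\kappa}$ as an operator into $L^2(D)$. By Parseval's identity, (1.3) and (B.2), for any $q_1,q_2\in\mathcal V_{D_1}$,

$$
\|G(q_1)-G(q_2)\|_{\ell^2}=\Big(\sum_j\mu_j^{-2p}\|(\mathcal M_{q_1}-\mathcal M_{q_2})[\phi_j]\|_{L^2(\partial D)}^2\Big)^{1/2}\le C\kappa\|P_{q_1,\kappa}\|\,\|P_{q_2,\kappa}\|\,\|q_1-q_2\|_\infty .
$$

Since $G(0)=0$, this proves the first assertion. For the second, it suffices to show that $\|P_{q,\kappa}\|\le C/\kappa$ for all $q$ within some distance $\delta_0\le1$ of $\mathcal Q$.

We use the Rellich multiplier method, as in [6, 17]. By density we may take $g$ smooth, so that $u\in H^2(D)$. Multiply the equation by $\overline w$, where $w=2x\cdot\nabla u+(d-1)u$, and integrate by parts. With $I=\int_D(|\nabla u|^2+\kappa^2|u|^2)\,\mathrm dx$, we get

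$$
I=\Re\int_Dqu\overline w\,\mathrm dx+\int_{\partial D}\Big(\Re(\overline w\,\partial_\nu u)+(x\cdot\nu)\big(\kappa^2|u|^2-|\nabla u|^2\big)\Big)\mathrm dS.
$$

By (1.2) and Young's inequality, the boundary integrand is at most $C(|\partial_\nu u|^2+\kappa^2|u|^2)$. Hence (B.1) gives

$$
I\le C\kappa^{-1}\|q\|_\infty I+C\|g\|_{L^2(\partial D)}^2.
$$

The potentials under consideration are uniformly bounded. So there is $\kappa_0\ge1$ such that, for $\kappa\ge\kappa_0$, the first term can be absorbed. This gives $\|P_{q,\kappa}\|\le C/\kappa$ in that range.

For the remaining wave numbers, note that $\mathcal Q$ is bounded in $H^\alpha(D)$ and hence relatively compact in $\mathcal V_{D_1}$. The continuous function $(q,\kappa)\mapsto\|P_{q,\kappa}\|$ is therefore bounded on a uniform neighborhood of the compact set $\overline{\mathcal Q}\times[1,\kappa_0]$. This determines $\delta_0$ and finishes the proof. $\square$

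## References

[1] K. Abraham and R. Nickl, *On statistical Calderón problems*, Math. Stat. Learn. **2** (2019), no. 2, 165–216.

[2] G. Alessandrini, *Stable determination of conductivity by boundary measurements*, Appl. Anal. **27** (1988), no. 1-3, 153–172.

[3] A. R. Barron, *The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions*, Technical Report 7, Department of Statistics, University of Illinois, 1988.

[4] V. I. Bogachev, *Gaussian Measures*, Mathematical Surveys and Monographs **62**, Amer. Math. Soc., Providence, RI, 1998.

[5] I. Castillo and R. Nickl, *Nonparametric Bernstein–von Mises theorems in Gaussian white noise*, Ann. Statist. **41** (2013), no. 4, 1999–2028.

[6] P. Cummings and X. Feng, *Sharp regularity coefficient estimates for complex-valued acoustic and elastic Helmholtz equations*, Math. Models Methods Appl. Sci. **16** (2006), no. 1, 139–160.

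[7] E. Dolera, S. Favaro and M. Giordano, *Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families*, preprint (2026), arXiv:2608.11130.

[8] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, *Convergence rates of posterior distributions*, Ann. Statist. **28** (2000), no. 2, 500–531.

[9] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-dimensional Statistical Models*, Cambridge University Press, New York, 2016.

[10] P. Hähner, *A periodic Faddeev-type solution operator*, J. Differential Equations **128** (1996), no. 1, 300–308.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer-Verlag, Berlin, 1985.

[12] M. I. Isaev and R. G. Novikov, *Energy and regularity dependent stability estimates for the Gel'fand inverse problem in multidimensions*, J. Inverse Ill-Posed Probl. **20** (2012), no. 3, 313–325.

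[13] V. Isakov, *Increasing stability for the Schrödinger potential from the Dirichlet-to-Neumann map*, Discrete Contin. Dyn. Syst. Ser. S **4** (2011), no. 3, 631–640.

[14] V. Isakov, R.-Y. Lai and J.-N. Wang, *Increasing stability for the conductivity and attenuation coefficients*, SIAM J. Math. Anal. **48** (2016), no. 1, 569–594.

[15] V. Isakov, S. Nagayasu, G. Uhlmann and J.-N. Wang, *Increasing stability of the inverse boundary value problem for the Schrödinger equation*, in: *Inverse Problems and Applications*, 131–141, Contemp. Math. **615**, Amer. Math. Soc., Providence, RI, 2014.

[16] B. J. K. Kleijn, *Frequentist validity of Bayesian limits*, Ann. Statist. **49** (2021), no. 1, 182–202; see also arXiv:1611.08444.

[17] P.-Z. Kow and J.-N. Wang, *Increasing stability in an inverse boundary value problem—Bayesian viewpoint*, Taiwanese J. Math. **29** (2025), no. 1, 89–128.

[18] W. V. Li and Q.-M. Shao, *Gaussian processes: inequalities, small ball probabilities and applications*, in: *Stochastic Processes: Theory and Methods*, 533–597, Handbook of Statist. **19**, North-Holland, Amsterdam, 2001.

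[19] N. Mandache, *Exponential instability in an inverse problem for the Schrödinger equation*, Inverse Problems **17** (2001), no. 5, 1435–1444.

[20] F. Monard, R. Nickl and G. P. Paternain, *Consistent inversion of noisy non-Abelian X-ray transforms*, Comm. Pure Appl. Math. **74** (2021), no. 5, 1045–1099.

[21] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. **62** (1967), 626–633.

[22] J. Sylvester and G. Uhlmann, *A global uniqueness theorem for an inverse boundary value problem*, Ann. of Math. (2) **125** (1987), no. 1, 153–169.
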